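# ON THE NECESSITY OF VECTOR SEPARATION IN VECTOR OPTIMIZATION. MULTIPLIERS AND FACIALLY EXPOSED CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Giannessi, Mastroeni and Pellegrini gave a sufficient condition for a vector minimum in terms of two matrices of multipliers. We show that it is also necessary when the constraints are affine, the objective is faithfully convex (for instance, convex and analytic) and the ordering cone is facially exposed. Strong duality, for a dual containing both matrices, then holds at every solution, proper or not, with no regularity condition. Conversely, if this result holds for a cone $C_0\times\mathbb R_+$, with a nonsingular matrix acting on the objectives, then $C_0$ is facially exposed. For polyhedral ordering cones and arbitrary convex data, we characterize the solutions which admit multipliers.

KEY WORDS. Vector optimization, image space, separation, matrix multipliers, facially exposed cone, saddle point, duality.

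AMS Classification: 90C29, 90C46, 52A20

## 1. INTRODUCTION

In the scheme of [6], optimality is proved by separating two sets of the image space with a linear vector function $\Theta u+\Lambda v$. The existence of such a function is sufficient for optimality ([6], Theorem 1), and is equivalent to a saddle point condition. The Strong Duality Theorem ([6], Theorem 10) provides such a function for the Pareto cone, under generalized convexity and a Slater–type condition involving the objectives. That condition forces the solution to minimize a strictly positive combination of the objectives. Improper solutions, which occur already for quadratic objectives, are thus left out.

Other results have related limitations. Matrix multipliers exist for linear problems [7], for properly efficient solutions under a constraint qualification [14,16], and for weak solutions under qualification conditions [4]. To reach all the solutions, one changes the kind of condition. The Lagrangian is restricted to a set depending on the solution [1], or lexicographic orders and sequences of scalar problems are used [3,8,9]. In [5] the multiplier is a convex process; under the Slater condition a solution is then weakly minimal for the Lagrangian, and minimal under further assumptions. Nonlinear separation has recently been used for scalar duality [11].

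Here we keep the linear condition of [6], on the whole domain and with the given ordering cone. After the preliminaries of Sect. 2, we prove that it is necessary at every solution, for affine constraints, a faithfully convex objective and a facially exposed cone (Sect. 3). Sect. 4 shows that this multiplier rule characterizes facial exposedness, once a scalar criterion is added and $\Theta$ is required to be nonsingular. In Sect. 5, for polyhedral cones and convex data, the regularity condition of [6] is replaced by a necessary and sufficient one. Duality is derived in Sect. 6, where we also show that $\Theta$ cannot in general be the identity.

Several tools are borrowed. The descent along faces in Proposition 1, with its use of faithful convexity, adapts the facial reduction of [2]. Lemma 2 is a form of lexicographic separation [8,10], and the triangular change of weights in Theorem 3 appears in [3,9]. The nested squares of Sect. 4 are modelled on the standard example of high singularity degree [15]. To our knowledge, Theorems 1 and 2 and the criterion of Theorem 3 are new.

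## 2. IMAGE SPACE, MULTIPLIERS AND FACES

Throughout, $C\subset\mathbb R^\ell$ is a closed, convex and pointed cone with nonempty interior, and $C^*$ is its positive polar. Given $f:\mathbb R^n\to\mathbb R^\ell$, $g:\mathbb R^n\to\mathbb R^m$ and $X\subseteq\mathbb R^n$, we study

$$\min{}_{C\setminus\{0\}}\ f(x),\qquad x\in K:=\{x\in X: g(x)\ge0\}.\tag{2.1}$$

A point $y\in K$ is a vector minimum point (v.m.p.) iff $f(y)-f(x)\notin C\setminus\{0\}$ for all $x\in K$. Equivalently, the sets

$$\mathcal H:=(C\setminus\{0\})\times\mathbb R^m_+,\qquad \mathcal K:=\{(f(y)-f(x),g(x)):x\in X\}$$

are disjoint.

**Definition 1.** A pair of matrices $\Theta\in\mathbb R^{\ell\times\ell}$, $\Lambda\in\mathbb R^{\ell\times m}$ is *admissible* iff $\Theta(C\setminus\{0\})\subseteq C\setminus\{0\}$ and $\Lambda\mathbb R^m_+\subseteq C$. It is a *multiplier pair* at $y\in K$ iff, in addition,

$$\Theta[f(y)-f(x)]+\Lambda g(x)\notin C\setminus\{0\},\qquad\forall x\in X.\tag{2.2}$$

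This is condition (2.13) of [6]. An admissible pair maps $\mathcal H$ into $C\setminus\{0\}$, so that (2.2) implies that $y$ is a v.m.p.

A *face* of $C$ is a convex subcone $F$ such that $c,c'\in C$ and $c+c'\in F$ imply $c,c'\in F$. It is *exposed* iff $F=C\cap\rho^\perp$ for some $\rho\in C^*$. The cone is *facially exposed* iff all its faces are exposed. Polyhedral cones, the Lorentz cone, the cone of positive semidefinite matrices and their products have this property. A *chain* of length $r$ is a sequence of faces

$$C=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_r=\{0\},$$

and $(F_{k-1},F_k)$ is its $k$–th *step*.

We will use the following standard facts (see [12], Sects. 6, 11 and 18), where $F$ is a face and ri denotes relative interior.

- **(F1)** $C\cap\operatorname{span}F=F$. Hence, if $c\in C\setminus F$ and $z\in\operatorname{span}F$, then $c+z\notin-C$.
- **(F2)** Every $c\in C$ lies in the relative interior of the smallest face containing it, denoted by $\operatorname{face}(c)$.
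- **(F3)** If $c\in\operatorname{ri}F$ and $z\in\operatorname{span}F$, then $c+\varepsilon z\in\operatorname{ri}F$ for small $\varepsilon$. Moreover, $F+\operatorname{ri}F=\operatorname{ri}F$, and $0\notin\operatorname{ri}F$ unless $F=\{0\}$.
- **(F4)** A face of a face is a face. A proper face lies in a proper exposed face. An intersection of exposed faces is exposed.

## 3. NECESSITY UNDER AFFINE CONSTRAINTS

A convex function on $\mathbb R^n$ is *faithfully convex* [13] iff it is affine on a whole line whenever it is affine on a nondegenerate segment of that line. Strictly convex functions are faithfully convex. So are analytic convex functions, in particular convex polynomials.

**Condition A.** $X$ is a polyhedron, $g$ is affine, and $\langle\theta,f\rangle$ is faithfully convex on $\mathbb R^n$ for every $\theta\in C^*$.

When $C=\mathbb R^\ell_+$, the last requirement just says that each $f_i$ is faithfully convex. Under Condition A, the *gaps*

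$$(1-\alpha)f(x')+\alpha f(x'')-f((1-\alpha)x'+\alpha x''),\qquad\alpha\in[0,1],$$

belong to $C$. They do not change if an affine map is added to $f$.

We first construct multipliers along a chain of faces. Their signs will be corrected afterwards.

**Proposition 1.** Let $C$ be facially exposed, let Condition A hold with $X=\mathbb R^n$, and let $y$ be a v.m.p. There exist a chain $F_0,\dots,F_r$ and vectors $c_k\in\operatorname{ri}F_{k-1}$, $\theta_k\in\mathbb R^\ell$, $\lambda_k\in\mathbb R^m$, $k=1,\dots,r$, such that, with

$$\varphi_k:=f-f(y)-\sum_{i\le k}\langle\lambda_i,g\rangle c_i,$$

$$M_0:=\mathbb R^n,\qquad M_k:=\{x\in M_{k-1}:\varphi_k(x)\in\operatorname{span}F_k\},$$

we have:

(i) $\theta_k$ is nonnegative on $F_{k-1}$, and $F_k=F_{k-1}\cap\theta_k^\perp$;

(ii) $\langle\theta_k,\varphi_k(x)\rangle\ge0$ for all $x\in M_{k-1}$;

(iii) for each $j$, the first nonzero term of $\lambda_{1j},\dots,\lambda_{rj}$, if any, is positive.

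**Proof.** Suppose that $k-1$ steps have been made and that $F_{k-1}\ne\{0\}$. Let $J$ be the set of indices $j$ such that $\lambda_{ij}\neq0$ for some $i<k$. We assume inductively that $M_{k-1}$ is an affine set containing $y$, and that $g_j(y)=0$ for $j\in J$. This is trivial for $k=1$.

On $M_{k-1}$ the map $\varphi_{k-1}$ takes its values in $\operatorname{span}F_{k-1}$. By (F1), its gaps there belong to $F_{k-1}$. The polyhedron

$$P:=\{x\in M_{k-1}:g(x)\ge0,\ g_j(x)=0\ \ \forall j\in J\}$$

contains $y$ and lies in $K$, and on it $\varphi_{k-1}=f-f(y)$. Therefore $\varphi_{k-1}(P)+\operatorname{ri}F_{k-1}$ is convex and open in $\operatorname{span}F_{k-1}$. It does not contain the origin, since $y$ is a v.m.p. Hence some $\theta_k$ is positive on this set.

Since $\varphi_{k-1}(y)=0$, $\theta_k$ is positive on $\operatorname{ri}F_{k-1}$. Thus (i) defines a proper face $F_k$ of $F_{k-1}$, and we can choose $c_k\in\operatorname{ri}F_{k-1}$ with $\langle\theta_k,c_k\rangle=1$.

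The function $\langle\theta_k,\varphi_{k-1}\rangle$ is finite and convex on $M_{k-1}$. Its minimum on $P$ is $0$, attained at $y$. All the constraints are affine, so the Kuhn–Tucker theorem applies with no further qualification ([12], Theorem 28.2). It gives $\lambda_k$ such that $\lambda_{kj}\ge0$ for $j\notin J$, $\lambda_{kj}g_j(y)=0$ for all $j$, and

$$\langle\theta_k,\varphi_{k-1}(x)\rangle-\langle\lambda_k,g(x)\rangle\ge0,\qquad\forall x\in M_{k-1}.$$

This yields (ii) and (iii), and also $\varphi_k(y)=0$, so that $y\in M_k$.

It remains to show that $M_k$ is affine. Let $x'\ne x''$ belong to $M_k$, and let $L\subseteq M_{k-1}$ be the line through them. The gaps between $x'$ and $x''$ lie in $F_{k-1}$. On them $\theta_k$ is nonpositive, because of (ii) and of $\langle\theta_k,\varphi_k(x')\rangle=\langle\theta_k,\varphi_k(x'')\rangle=0$. Hence they lie in $F_k$.

Let $\rho_k\in C^*$ expose $F_k$. Then $\langle\rho_k,f\rangle$ is affine on $[x',x'']$, and by faithful convexity it is affine on $L$. All the gaps along $L$ therefore belong to $C\cap\rho_k^\perp=F_k$. This means that $\varphi_k$, taken modulo $\operatorname{span}F_k$, is affine on $L$. It vanishes at $x'$ and $x''$, so $L\subseteq M_k$.

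The dimension of $F_k$ decreases at each step, so $F_r=\{0\}$ for some $r\le\ell$. □

The columns of the matrix

$$\Lambda_0:=\sum_{k=1}^r c_k\lambda_k^T\tag{3.1}$$

need not belong to $C$. The next proposition moves them into $C$ without disturbing the chain.

**Proposition 2.** Let $C$ be facially exposed and let $F_0,\dots,F_r$ be a chain. Let $\Lambda_0$ be given by (3.1), where $c_k\in\operatorname{ri}F_{k-1}$ and the $\lambda_k$ fulfil (iii). Then there exists $\Theta$ such that $(\Theta,\Theta\Lambda_0)$ is admissible and

$$(\Theta-I)(\operatorname{span}F_{k-1})\subseteq\operatorname{span}F_k,\qquad k=1,\dots,r.\tag{3.2}$$

**Proof.** Let $\rho_k\in C^*$ expose $F_k$, and put

$$\Theta:=I+\sum_{k=1}^{r-1}t_k\,c_{k+1}\rho_k^T,\qquad t_k\ge0.$$

Since $\Theta-I$ maps $C$ into $C$, $\Theta$ maps $C\setminus\{0\}$ into itself. If $z\in\operatorname{span}F_{k-1}$, then $\langle\rho_i,z\rangle=0$ for $i<k$, while $c_{i+1}\in F_k$ for $i\ge k$. This proves (3.2).

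A nonzero column of $\Lambda_0$ has the form $p=\sum_{i\ge k}\lambda_{ij}c_i$ with $\lambda_{kj}>0$. If $k=r$, then $p\in C$ and hence $\Theta p\in C$. If $k<r$, then

$$\Theta p=\lambda_{kj}c_k+\big[z+t_k\langle\rho_k,p\rangle c_{k+1}\big],$$

where $z\in\operatorname{span}F_k$ depends on $t_{k+1},\dots,t_{r-1}$, but not on $t_1,\dots,t_k$. We have $\langle\rho_k,p\rangle=\lambda_{kj}\langle\rho_k,c_k\rangle>0$, because $c_k\notin F_k$. As $c_{k+1}\in\operatorname{ri}F_k$, (F3) shows that the bracket lies in $F_k$ for large $t_k$.

There are finitely many columns. Choosing $t_{r-1},\dots,t_1$ large enough, in this order, we obtain $\Theta p\in C$ for all of them. □

**Theorem 1.** Let $C$ be facially exposed and let Condition A hold. A point $y\in K$ is a v.m.p. of (2.1) iff it admits a multiplier pair. Moreover, $\Theta$ can be chosen with $\Theta-I$ nilpotent, and hence nonsingular.

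**Proof.** Only necessity has to be proved.

Write $X=\{x:\tilde g(x)\ge0\}$ with $\tilde g$ affine. Suppose that $(\Theta,[\Lambda,\tilde\Lambda])$ is a multiplier pair for the constraints $(g,\tilde g)\geq 0$ on $\mathbb R^n$. Then $(\Theta,\Lambda)$ is one for (2.1), because $\tilde\Lambda\tilde g(x)\in C$ on $X$ and $(C\setminus\{0\})+C=C\setminus\{0\}$. We may thus assume $X=\mathbb R^n$.

Apply Propositions 1 and 2, and set $\Lambda:=\Theta\Lambda_0$. By (3.2), $\Theta-I$ is nilpotent. The left–hand side of (2.2) equals $-\Theta\varphi_r(x)$.

Suppose that $w:=\Theta\varphi_r(x)\in-C$. We show by induction that $x\in M_k$ for all $k$. Let $x\in M_{k-1}$. Since $c_i\in F_{i-1}$, we have

$$\varphi_r(x)\in\operatorname{span}F_{k-1},\qquad\varphi_r(x)-\varphi_k(x)\in\operatorname{span}F_k.$$

From (3.2) and (F1) we obtain

$$w\in-F_{k-1},\qquad w-\varphi_k(x)\in\operatorname{span}F_k.$$

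By (ii), $\langle\theta_k,w\rangle=\langle\theta_k,\varphi_k(x)\rangle\ge0$. By (i), $w\in-F_k$. Therefore $\varphi_k(x)\in\operatorname{span}F_k$, that is, $x\in M_k$.

At $k=r$ we find $\varphi_r(x)=0$, so $w=0$ and (2.2) holds. □

Smoothness cannot replace faithful convexity, and the Slater condition cannot replace the affinity of $g$.

**Example 1.** Take $C=\mathbb R^2_+$, $X=\mathbb R^2$ and $y=0$. Let $\chi:\mathbb R\to\mathbb R_+$ be smooth and convex, and vanish exactly on $\mathbb R_-$. Consider the data

$$\text{(a)}\quad f(x)=(\chi(x_1+x_2^2),\,x_2),\qquad g(x)=x_1;$$

$$\text{(b)}\quad f(x)=(x_1^2,\,x_2),\qquad g(x)=x_1-x_2^2.$$

In both cases the Slater condition holds. The origin is the only feasible point with $f_1\le0$, so it is a v.m.p.

Let $(\Theta,\Lambda)$ be admissible, and let $c\ne0$ be the second column of $\Theta$. Suppose first that the support of $\Lambda$ lies in that of $c$. Take $x=(-\varepsilon^2,-\varepsilon)$ in (a) and $x=(0,-\varepsilon)$ in (b). The left–hand side of (2.2) becomes $\varepsilon c-\varepsilon^2\Lambda$, which lies in $C\setminus\{0\}$ for small $\varepsilon>0$.

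Otherwise $c+\Lambda\in\operatorname{int}C$, and at $x=(\varepsilon,-\varepsilon)$ the left–hand side is $\varepsilon(c+\Lambda)+o(\varepsilon)$. Hence no multiplier pair exists.

## 4. THE ROLE OF THE ORDERING CONE

We now prove a converse to Theorem 1. Let $C_0\subset\mathbb R^{\ell-1}$ be a closed, convex and pointed cone with nonempty interior, and let $C:=C_0\times\mathbb R_+$. The faces of $C$ are the sets $E\times\mathbb R_+$ and $E\times\{0\}$, where $E$ is a face of $C_0$. In particular, $C$ is facially exposed iff $C_0$ is.

A pair of faces $G\supsetneq F$ of a cone will be called *glued* iff every element of the polar cone which vanishes on $F$ vanishes on $G$. If a face is inserted in a chain having a glued step, the new chain still has a glued step.

Suppose that $C_0$ is not facially exposed. By (F4), a nonexposed face and the smallest exposed face containing it form a glued pair. Consider all chains $E_0,\dots,E_r$ of $C_0$, together with a glued step $(G,F)=(E_{s-1},E_s)$. Among these, fix one which maximizes, in lexicographic order,

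$$(r,\ \gamma,\ \dim G),\tag{4.1}$$

where $\gamma$ is the number of glued steps of the chain. We have $G\neq C_0$ by (F4), and $F\ne\{0\}$ since $C_0$ is pointed. Thus $2\le s\le r-1$.

**Lemma 1.** A chain of $C$ with a glued step has length at most $r+1$. If its length is $r+1$, it has at most $\gamma$ glued steps. If, moreover, it has exactly $\gamma$ of them, then the larger face of each glued step has dimension at most $\dim G+1$.

**Proof.** Exactly one step of the chain removes the factor $\mathbb R_+$. That step is not glued, as the last coordinate shows. Every other step projects onto a strict inclusion of faces of $C_0$, and is glued iff its projection is.

The projected chain therefore has a glued step, and is shorter by at most one. If it is shorter by one, it has the same number of glued steps. The three claims now follow from the maximality of (4.1). □

**Theorem 2.** The following statements are equivalent:

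(i) $C_0$ is facially exposed;

(ii) every v.m.p. of every problem ordered by $C=C_0\times\mathbb R_+$ and fulfilling Condition A admits a multiplier pair with $\Theta$ nonsingular;

(iii) the property in (ii) holds for those problems which have $X=\mathbb R^n$, $f$ polynomial of degree at most two, and a single linear constraint.

If $C_0\subset\mathbb R^3$, the equivalence remains true when the requirement that $\Theta$ be nonsingular is deleted.

**Proof.** Theorem 1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is obvious. Assume that (i) fails, and use the chain fixed above. We will construct a problem which violates (iii).

*The problem.* Define a chain of $C$ by

$$F_k:=E_k\times\mathbb R_+\quad(k\le s),\qquad F_k:=E_{k-1}\times\{0\}\quad(s<k\le r+1).$$

It has $\gamma$ glued steps. Step $s$ is glued and step $s+1$ is not. Choose $v_k\in\operatorname{ri}F_{k-1}$ for $k=1,\dots,r+1$, and let $e:=(0,1)\in\mathbb R^{\ell-1}\times\mathbb R$.

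By the maximality of $r$, no face lies strictly between $F$ and $G$. By (F4), $F$ is then exposed in $G$. Hence there is a linear form $\theta$ on $\operatorname{span}F_{s-1}$ which is zero on $F_s$ and positive on $F_{s-1}\setminus F_s$. Normalize it by $\theta(v_s)=1$.

Since $e\in F_s$, we can choose a complement $T$ of $\operatorname{span}F_s$ in $\ker\theta$ with $T\subseteq\operatorname{span}G\times\{0\}$. Then

$$\operatorname{span}F_{s-1}=\mathbb Rv_s\oplus\mathbb Rv_{s+1}\oplus T\oplus\operatorname{span}F_{s+1}.\tag{4.2}$$

Let $p:=v_s-\mu e$, with $\mu$ so large that the last coordinate $p_\ell$ is negative. For $x=(\xi,\zeta,t)\in\mathbb R^r\times T\times\mathbb R$, put

$$f(x):=\sum_{k=1}^{r+1}(\xi_{k-1}+\xi_k^2)\,v_k+\zeta+tp,\qquad g(x):=t,$$

where $\xi_0=\xi_{r+1}=0$. Condition A holds.

We claim that $y=0$ is a v.m.p. Let $t\ge0$ and $f(x)\in-C$. By (F1) we obtain successively $\xi_1=\dots=\xi_{s-1}=0$, and then $f(x)\in-F_{s-1}$. Since $\theta(f(x))=\xi_s^2+t$, it follows that $\xi_s=t=0$ and $f(x)\in-F_s$. Hence $\zeta\in T\cap\operatorname{span}F_s=\{0\}$. Using (F1) again, we obtain $\xi_{s+1}=\dots=\xi_r=0$. Thus $f(x)=0$.

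Ab absurdo, let $(\Theta,\Lambda)$ be a multiplier pair at $0$, with $\Theta$ nonsingular. Here $\Lambda$ is a vector of $C$. Put $w_k:=\Theta v_k\in C\setminus\{0\}$. Taking $\xi_k=-\varepsilon$ and the other $\xi_i$ equal to zero, (2.2) gives

$$\varepsilon^2w_k-\varepsilon w_{k+1}+\Theta\zeta+t(\Theta p-\Lambda)\notin-(C\setminus\{0\})\tag{4.3}$$

for $k=1,\dots,r$, $\varepsilon>0$, $\zeta\in T$ and $t\in\mathbb R$.

*The image chain.* Let $D_{k-1}:=\operatorname{face}(w_k)$ for $k=1,\dots,r+1$, and $D_{r+1}:=\{0\}$. If $c\in F_{k-1}$, then $v_k-\varepsilon c\in C$ for small $\varepsilon>0$, so that $\Theta c\in D_{k-1}$. Thus $\Theta F_{k-1}\subseteq D_{k-1}$, and $D_k\subseteq D_{k-1}$.

These inclusions are strict. For $k=r+1$ this follows from $w_{r+1}\neq0$. For $k\le r$, the equality $D_k=D_{k-1}$ would give $\varepsilon^2w_k-\varepsilon w_{k+1}\in-\operatorname{ri}D_k$ for small $\varepsilon$, against (4.3).

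If $(F_{k-1},F_k)$ is glued, then so is $(D_{k-1},D_k)$. Indeed, let $\rho\in C^*$ vanish on $D_k$. Then $\Theta^T\rho\in C^*$ vanishes on $F_k$, and hence on $F_{k-1}$. Thus $\langle\rho,w_k\rangle=0$, and $\rho$ vanishes on $D_{k-1}$.

Lemma 1 now has three consequences:

- (a) $D_0=C$, and no face lies strictly between two consecutive $D_k$;
- (b) there are exactly $\gamma$ glued steps, so $(D_s,D_{s+1})$ is not glued;
- (c) $\dim D_{s-1}\le\dim F_{s-1}$, so that $\operatorname{span}D_{s-1}=\Theta(\operatorname{span}F_{s-1})$, as $\Theta$ is nonsingular.

*Location of $\Lambda$.* We show that $\Lambda\in D_{s-1}$. Otherwise $\Lambda\in D_{k-1}\setminus D_k$ for some $k\le s-1$. Since $\Theta p\in\operatorname{span}D_k$, we can fix $\tau>0$ with $w_{k+1}-\tau\Theta p\in\operatorname{ri}D_k$. Put

$$w:=w_{k+1}-\tau\Theta p+\tau\Lambda.$$

Then $\operatorname{face}(w)$ strictly contains $D_k$ and lies in $D_{k-1}$. By (a) and (F2), $w\in\operatorname{ri}D_{k-1}$. At $\zeta=0$ and $t=\tau\varepsilon$, the vector in (4.3) is $\varepsilon^2w_k-\varepsilon w$. It lies in $-\operatorname{ri}D_{k-1}$ for small $\varepsilon$, which is a contradiction.

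By (c) and (4.2), we can now write $\Theta p-\Lambda=\Theta q$, where

$$q=\alpha v_s+\beta v_{s+1}+\zeta_0+z,\qquad\zeta_0\in T,\quad z\in\operatorname{span}F_{s+1}.$$

Take $\zeta=-t\zeta_0$ in (4.3). Since $\Theta$ maps $C\setminus\{0\}$ into itself, we obtain

$$\varepsilon^2v_k-\varepsilon v_{k+1}+t(\alpha v_s+\beta v_{s+1}+z)\notin-(C\setminus\{0\}).\tag{4.4}$$

Suppose that $\alpha\ne0$, and take $k=s$, $t=-\tau\varepsilon\alpha$. The vector in (4.4) becomes

$$\varepsilon^2v_s-\varepsilon\big[\tau\alpha^2v_s+v_{s+1}+\tau\alpha(\beta v_{s+1}+z)\big].$$

By (F3), the bracket belongs to $\operatorname{ri}F_{s-1}$ for small $\tau>0$. Then (4.4) fails for small $\varepsilon$. Hence $\alpha=0$.

Suppose that $\beta\ne0$, and take $k=s+1\le r$, $t=-\tau\varepsilon\beta$. The vector becomes

$$\varepsilon^2v_{s+1}-\varepsilon\big[\tau\beta^2v_{s+1}+v_{s+2}+\tau\beta z\big].$$

The bracket belongs to $\operatorname{ri}F_s$ for small $\tau>0$, and (4.4) fails again. Hence $\beta=0$, and

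$$\Lambda=\Theta(p-\zeta_0-z).$$

*The contradiction.* By (b), some $\rho\in C^*$ vanishes on $D_{s+1}$ but not on $D_s$. The vector $\sigma:=\Theta^T\rho\in C^*$ vanishes on $F_{s+1}=F\times\{0\}$. Since $(G,F)$ is glued, it vanishes on $\operatorname{span}G\times\{0\}$, which contains $\zeta_0$ and $z$.

On the other hand, $\langle\sigma,v_{s+1}\rangle=\langle\rho,w_{s+1}\rangle>0$, so that $\langle\sigma,e\rangle>0$. Therefore

$$\langle\rho,\Lambda\rangle=\langle\sigma,p\rangle=p_\ell\langle\sigma,e\rangle<0,$$

which contradicts $\Lambda\in C$.

Finally, let $C_0\subset\mathbb R^3$, so that $r=3$. The strict inclusions $D_k\subsetneq D_{k-1}$ were proved without using nonsingularity. By (F1), they show that $w_1,\dots,w_4$ are linearly independent. Hence every multiplier pair of the above problem would have $\Theta$ nonsingular. □

**Example 2.** Let $C_0\subset\mathbb R^3$ be the cone over the convex hull of two disjoint discs of equal radius. The four rays where the flat and the curved parts of its boundary meet are not exposed. Theorem 2 gives a convex quadratic problem with one linear constraint, ordered by $C_0\times\mathbb R_+\subset\mathbb R^4$, with a v.m.p. which admits no multiplier pair at all.

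## 5. NONLINEAR CONSTRAINTS

By Example 1, general convex problems require some additional condition. We determine it exactly when $C$ is polyhedral.

Given $B\subseteq\mathbb R^N$, put $B_0:=B$ and

$$B_k:=\{b\in B_{k-1}:-b\in\operatorname{cl}\operatorname{conv}\operatorname{cone}B_{k-1}\}.$$

A vector is *lexicographically negative* iff it is nonzero and its first nonzero entry is negative.

**Lemma 2.** $B_r=\emptyset$ iff there are linear forms $\psi_1,\dots,\psi_r$ such that $(\psi_1(b),\dots,\psi_r(b))$ is lexicographically negative for every $b\in B$. If $B$ is convex and $0\notin B$, then $B_N=\emptyset$.

**Proof.** *If.* Suppose that $\psi_1,\dots,\psi_{k-1}$ vanish on $B_{k-1}$. Then $\psi_k\le0$ on $B_{k-1}$ and on its closed convex conic hull, so $\psi_k$ vanishes on $B_k$. By induction all the forms vanish on $B_r$, which is therefore empty.

*Only if.* Choose $\psi_k$ in the relative interior of the negative polar of $B_{k-1}$. It vanishes at $b\in B_{k-1}$ iff the whole polar does. By the bipolar theorem, this happens iff $b\in B_k$. Thus $\psi_k\le0$ on $B_{k-1}$ and $B_k=B_{k-1}\cap\ker\psi_k$, which gives the claim.

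For the last statement, note that all the $B_k$ are convex and do not contain $0$. If $B_{k-1}\neq\emptyset$, proper separation gives a form which is nonpositive, but not identically zero, on $B_{k-1}$. It vanishes on $B_k$. Hence the dimension of $\operatorname{span}B_k$ decreases until $B_k$ is empty. □

**Definition 2.** The *depth* $d(y)$ of $y\in K$ is the least $k$ such that $(\mathcal K-\mathcal H)_k=\emptyset$. It is $+\infty$ if there is no such $k$.

The depth is defined without reference to multipliers, and is analogous to the singularity degree of [15].

**Theorem 3.** Let $y\in K$.

(i) If $C$ is polyhedral and $d(y)\le\ell$, then $y$ admits a multiplier pair.

(ii) If $\mathcal K-\operatorname{cl}\mathcal H$ is convex and $y$ admits a multiplier pair, then $d(y)\le\ell$.

(iii) If $d(y)=1$, then $y$ admits a multiplier pair with $\Theta=I$.

In particular, let $C$ be polyhedral, $X$ convex, $g$ concave, and $\langle\theta,f\rangle$ convex on $X$ for all $\theta\in C^*$. Then $y$ admits a multiplier pair iff $d(y)\le\ell$.

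**Proof.** Let $d(y)<+\infty$, and let $\Psi=(\psi_1,\dots,\psi_{d(y)})$ be given by Lemma 2. We will use the equality $\mathcal H+\operatorname{cl}\mathcal H=\mathcal H$. Since $(0,g(y))\in\mathcal K\cap\operatorname{cl}\mathcal H$, it gives $-\mathcal H\subseteq\mathcal K-\mathcal H$. Thus $\Psi$ is lexicographically positive on $\mathcal H$.

Choose $h^0\in\mathcal H$ for which the first nonzero entry of $\Psi(h^0)$ has the largest possible index $r$. Discard the forms after $\psi_r$. The shortened $\Psi$ is still lexicographically positive on $\mathcal H$.

For $a\in\mathcal K$, $h\in\operatorname{cl}\mathcal H$ and $\tau>0$, we have $a-\tau h^0\in\mathcal K-\mathcal H$ and $h+\tau h^0\in\mathcal H$. Among the first $r$ entries, the term $\tau h^0$ affects only the last. Taking $\tau$ small, we see that the shortened $\Psi$ is lexicographically nonpositive on $\mathcal K$ and lexicographically nonnegative on $\operatorname{cl}\mathcal H$.

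(i) The cone $\operatorname{cl}\mathcal H$ has finitely many generators. For $k=2,\dots,r$ in turn, add to $\psi_k$ a large multiple of $\psi_1+\dots+\psi_{k-1}$. This preserves lexicographic signs. It also makes $\psi_k$ nonnegative on each generator: either the added sum is positive there, or all the preceding forms vanish and $\psi_k$ is already nonnegative.

The polyhedral cone $C$ has a chain $F_0,\dots,F_\ell$ of length $\ell\ge r$. Choose $c_k\in F_{k-1}\setminus F_k$, and define $\Theta$ and $\Lambda$ by

$$\Theta u+\Lambda v:=\sum_{k=1}^r\psi_k(u,v)\,c_k.$$

The coefficients are nonnegative on $\operatorname{cl}\mathcal H$, and not all zero at any point of $\mathcal H$. Hence the pair is admissible. At a point of $\mathcal K$, either all the coefficients vanish, or the first nonzero one is negative. In the latter case the sum is outside $C$, by (F1). Thus (2.2) holds.

(ii) Let $W(u,v):=\Theta u+\Lambda v$. The set $\mathcal K-\mathcal H=(\mathcal K-\operatorname{cl}\mathcal H)-\mathcal H$ is convex. Its image under $W$ is a convex subset of $\mathbb R^\ell$, which does not contain $0$, by (2.2) and admissibility. Lemma 2 gives $\ell$ forms which are lexicographically negative on this image. Composing them with $W$, we obtain $d(y)\le\ell$.

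(iii) Now $\psi_1(u,v)=\langle\theta,u\rangle+\langle\lambda,v\rangle$, with $\theta\in\operatorname{int}C^*$ and $\lambda\ge0$, and $\psi_1\le0$ on $\mathcal K$. Choose $c\in C$ with $\langle\theta,c\rangle=1$, and put $\Lambda:=c\lambda^T$. Then $\langle\theta,u+\Lambda v\rangle\le0$ on $\mathcal K$, which gives (2.2) with $\Theta=I$.

The final statement follows because its assumptions make $\mathcal K-\operatorname{cl}\mathcal H$ convex. □

**Remark 1.** The assumptions of Theorem 10 of [6] are used there to obtain a linear form which is positive on $\mathcal H$ and nonpositive on $\mathcal K$. They therefore imply $d(y)=1$, and that theorem corresponds to case (iii). Theorem 3 adds the depths $2,\dots,\ell$, and shows that no further case is possible for convex problems.

## 6. SADDLE POINTS AND DUALITY

Let $\mathcal L(x;\Theta,\Lambda):=\Theta f(x)-\Lambda g(x)$. We associate with (2.1) the following dual problem, in the unknowns $z\in\mathbb R^\ell$ and $(\Theta,\Lambda)$ admissible:

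$$\max{}_{C\setminus\{0\}}\ z,\qquad\text{s.t.}\quad\Theta z-\mathcal L(x;\Theta,\Lambda)\notin C\setminus\{0\},\quad\forall x\in X.\tag{6.1}$$

It does not depend on $y$. The dual (7.6) of [6] is obtained by fixing $\Theta=I$ and requiring $z$ to be a value of $\mathcal L(\cdot\,;I,\Lambda)$ on $X$.

**Proposition 3.** If $(z,\Theta,\Lambda)$ is feasible for (6.1) and $x\in K$, then $z-f(x)\notin C\setminus\{0\}$.

**Proof.** Otherwise $\Theta[z-f(x)]+\Lambda g(x)$ would lie in $C\setminus\{0\}$, against (6.1). □

**Theorem 4 (Strong Duality).** Let $C$ be facially exposed and let Condition A hold. For $y\in K$, the following statements are equivalent:

(i) $y$ is a v.m.p. of (2.1);

(ii) $f(y)$ is an optimal value of (6.1);

(iii) there is an admissible pair $(\Theta,\Lambda)$ such that $y$ is a v.m.p. of $\mathcal L(\cdot\,;\Theta,\Lambda)$ on $X$, and $\Lambda$ is a vector maximum point of $\mathcal L(y;\Theta,\cdot)$ among the matrices with columns in $C$.

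If instead $C$ is polyhedral and $\mathcal K-\operatorname{cl}\mathcal H$ is convex, then (ii) and (iii) are each equivalent to $d(y)\le\ell$.

**Proof.** The triple $(f(y),\Theta,\Lambda)$ is feasible for (6.1) iff $(\Theta,\Lambda)$ is a multiplier pair at $y$. By Proposition 3, it is then optimal. Thus (ii) is equivalent to the existence of a multiplier pair.

The same is true of (iii), by the argument of [6], Theorem 8. Indeed, $\Lambda g(y)\in C$. Both (2.2) at $x=y$, and the maximality of $\Lambda$ compared with the null matrix, force $\Lambda g(y)=0$. When $\Lambda g(y)=0$, (2.2) expresses the minimality of $y$, and the maximality of $\Lambda$ follows from the pointedness of $C$.

It remains to apply Theorem 1 or Theorem 3. □

The following examples show that Theorem 4 becomes false if $\Theta$ is fixed at $I$.

**Example 3.** Take $C=\mathbb R^2_+$, $X=\mathbb R^2$, $f(x)=(x_1^2+x_2,\ x_1-x_2)$ and $g(x)=x_2$. Condition A holds, and $y=0$ is a v.m.p. It is improper, since $f(-\varepsilon,0)=(\varepsilon^2,-\varepsilon)$. For $\Lambda=(\lambda_1,\lambda_2)^T\ge0$ we have

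$$\mathcal L(x;I,\Lambda)=\big(x_1^2+(1-\lambda_1)x_2,\ x_1-(1+\lambda_2)x_2\big).$$

If $\lambda_1\ge1$, this vector lies in $-(C\setminus\{0\})$ at $x=(0,1)$. If $\lambda_1<1$, the same happens at $x=(-\varepsilon,-\varepsilon^2/(1-\lambda_1))$ for small $\varepsilon>0$. Hence $f(y)$ is not a value of the dual of [6]. On the other hand,

$$\Theta=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad\Lambda=\begin{pmatrix}1\\0\end{pmatrix}$$

give $\mathcal L(x;\Theta,\Lambda)=(x_1^2,\ x_1^2+x_1)$, and form a multiplier pair.

**Example 4.** Take $C=\mathbb R^2_+$, $X=\mathbb R$, $f(x)=(x,x)$ and $g(x)=-x^2$. The only feasible point is $y=0$. For every $\Lambda$, both entries of $\mathcal L(x;I,\Lambda)$ are negative at small $x<0$. Thus the dual of [6] has no value in common with (2.1). The pair

$$\Theta=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad\Lambda=\begin{pmatrix}1\\0\end{pmatrix}$$

gives $\mathcal L(x;\Theta,\Lambda)=(x^2,2x)$, so that $f(y)$ is an optimal value of (6.1). By Theorem 3, $d(y)=2$.

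Two questions are not settled here. The first is to find an exact criterion when the cone is not polyhedral and the constraints are not affine. The second is to describe the cones for which Condition A always yields a multiplier pair when singular matrices $\Theta$ are allowed. Theorem 2 answers the latter only for the cones $C_0\times\mathbb R_+$ with $C_0\subset\mathbb R^3$.
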